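# MATRICES WITH AN n-STEP VECTOR: SIGN PATTERNS, NUMBER OF COMPLEMENTARY SOLUTIONS AND RECOGNITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A positive vector $p$ is an $n$-step vector of a nondegenerate $n\times n$ matrix $M$ if $M_{LL}^{-1}p_L>0$ for every nonempty index set $L$. The P-matrices with such a vector are known to be the transposes of the hidden Minkowski matrices. We study the general case through the graph $G(M)$ whose edges mark the negative $2\times2$ principal minors. If $M$ has an $n$-step vector, then $G(M)$ is a cograph and determines the sign of every principal minor. All cographs occur. The graph also determines the maximum number $s$ of solutions of a linear complementarity problem with matrix $M$, and given $p$, all solutions can be computed in $O(n^3s)$ arithmetic operations. Finally, let $G(M)$ be restricted to a hereditary class of graphs. If the class omits some matching and the complement of some matching, then an $n$-step vector can be found, or shown not to exist, in polynomial time. Otherwise, deciding its existence is coNP-complete, even for symmetric matrices.

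AMS (MOS) Subject Classification: 90C33, 15B48, 05C50, 68Q17

Key Words: Linear complementarity, $n$-step vector, Lemke's algorithm, hidden Minkowski, principal minors, cograph

## SIGNIFICANCE AND EXPLANATION

Lemke's algorithm needs only linearly many pivots when it is started with an $n$-step vector. The matrices which possess one were understood when all their principal minors are positive. We show that in general they are organized by a tree which can be read from the $2\times2$ minors. The tree tells how many solutions a problem can have, and it bounds the work needed to find the vector.

## 1. INTRODUCTION.

Few classes of linear complementarity problems (LCPs)

$$y=q+Mx\ge0,\qquad x\ge0,\qquad y^Tx=0 \tag{1}$$

are known to be solvable with a linear number of pivots. One was found by Pang [15] (see also [16]). Let $M$ be nondegenerate, that is, let all its principal minors be nonzero. Suppose that some $p>0$ satisfies $M_{LL}^{-1}p_L\ge0$ for all index sets $L$. Then Lemke's algorithm with artificial vector $p$ solves (1) within $n+1$ pivots. We call such a $p$ a *weak $n$-step vector*. Following the usage of [5], we call $p>0$ an *$n$-step vector* if $M$ is nondegenerate and

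$$u^L:=M_{LL}^{-1}p_L>0\qquad\text{for all nonempty } L. \tag{2}$$

The $n$-step vectors form the interior of the set of weak ones.

For P-matrices the theory of (2) is complete. A P-matrix has an $n$-step vector if and only if its transpose is hidden Minkowski. Sufficiency is in [15, 16], necessity is due to Morris and Lawrence [12], and the property can be tested by linear programming [14]. Outside the class P, the report [15] offers the example

$$\begin{pmatrix}1&2\\2&1\end{pmatrix} \tag{3}$$

and leaves open which matrices yield an easily computed vector. Chu [3] related the condition to strict semimonotonicity. Adler, Cottle and Pang [1] studied further conditions under which Lemke's algorithm is fast, and observed that the problems may have many solutions which the algorithm cannot reach. Kosachev [11] recently gave a polynomial test for a related weak condition on positive definite matrices.

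We start from a question which does not seem to have been asked. In (3), one principal minor is negative. *Which patterns of signs can the principal minors of a matrix with an $n$-step vector have?*

Let $G(M)$ be the graph on $V=\{1,\dots,n\}$ in which $i$ and $j$ are adjacent when

$$M_{ii}M_{jj}-M_{ij}M_{ji}<0 .$$

We show that the possible sign patterns correspond one-to-one, through $G(M)$, to the graphs with no induced path on four vertices. The P-matrices correspond to the graph without edges. This classification has two consequences. First, it gives the exact maximum number of solutions of (1), and a way to find all of them. Second, it answers the question of [15] for the strict condition (2), in the following sense: among hereditary restrictions on $G(M)$, it separates those under which a vector can be computed in polynomial time from those under which existence is coNP-complete. The classification needs the strict inequality in (2), but our hardness result for unrestricted matrices also covers the weak condition of [15].

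The closest work known to us outside complementarity theory concerns threshold-linear networks, whose fixed points solve an LCP. Curto, Geneson and Morrison [7] describe fixed points by signs of Cramer determinants. For a special two-valued family of matrices and constant $q$, they give composition rules which agree with our recursion (9). Curto, Langdon and Morrison [8] classify competitive networks of order three, and our Lemma 2 uses the same determinants.

Section 2 contains the classification, and Section 3 counts and computes the solutions of (1). Section 4 gives an algorithm for finding $n$-step vectors. Section 5 establishes the limits of any such algorithm.

## 2. THE SIGNS OF THE PRINCIPAL MINORS.

We write $e$ for a vector of ones, $L+t$ for $L\cup\{t\}$, and $\Delta(L)=\det M_{LL}$, with $\Delta(\emptyset)=1$. Taking $|L|=1$ in (2) shows that a matrix with an $n$-step vector has a positive diagonal. Its principal submatrices also have $n$-step vectors.

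We recall some facts from [4]. The disjoint union of two graphs is denoted by $G_1\oplus G_2$. Their join $G_1\vee G_2$ has in addition all edges between the two parts. A *cograph* is a graph built from single vertices by these operations, or equivalently by disjoint unions and complements. A graph is a cograph if and only if it has no induced path on four vertices.

Every cograph has a unique *cotree*, computable in polynomial time. This is a rooted tree whose leaves are the vertices. Its internal nodes have at least two children and are labelled "union" and "join", alternately along each path from the root. Two vertices are adjacent exactly when their lowest common ancestor is a join node.

Let $\nu(G)$ be the sum, over the join nodes, of the number of children minus one. Put $\nu=0$ for the graph with no vertices. For nonempty cographs,

$$\nu(G_1\oplus G_2)=\nu(G_1)+\nu(G_2),\qquad \nu(G_1\vee G_2)=\nu(G_1)+\nu(G_2)+1, \tag{4}$$

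and the complement $\bar G$ satisfies

$$\nu(G)+\nu(\bar G)=|G|-1. \tag{5}$$

When $G$ is fixed, $\nu(L)$ stands for $\nu(G[L])$, where $G[L]$ is the induced subgraph. Induction on (4) shows that $\nu(L+t)-\nu(L)$ is always $0$ or $1$.

**Theorem 1.** *If $M$ has an $n$-step vector, then $G(M)$ is a cograph and*

$$\operatorname{sgn}\det M_{LL}=(-1)^{\nu(L)}\qquad\text{for all }L. \tag{6}$$

*If $M$ is also symmetric, then $M_{LL}$ has exactly $\nu(L)$ negative eigenvalues. Conversely, every cograph is $G(M)$ for some symmetric $M$ having $e$ as an $n$-step vector.*

The proof follows the change of $G(M)$ under a principal pivot. We prepare it with four lemmas. The first says that (2) passes to Schur complements, once the signs of the rows are adjusted.

**Lemma 1.** *Let $p$ be an $n$-step vector of $M$. Let $S\ne V$ be an index set with complement $K$, and put $\bar p=p_K-M_{KS}u^S$. Let $D$ be diagonal, with entries $d_t=\operatorname{sgn}\bigl(\Delta(S+t)/\Delta(S)\bigr)$ for $t\in K$. Then $\operatorname{sgn}\bar p_t=d_t$, and $D\bar p$ is an $n$-step vector of $D(M/M_{SS})$.*

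**Proof.** Put $R=(M/M_{SS})=M_{KK}-M_{KS}M_{SS}^{-1}M_{SK}$. For nonempty $T\subseteq K$, block elimination gives

$$\det R_{TT}=\Delta(S\cup T)/\Delta(S),\qquad R_{TT}^{-1}\bar p_T=(u^{S\cup T})_T>0.$$

The case $T=\{t\}$ gives the sign of $\bar p_t$. Multiplying the equations by the signs $d_t$ does not change their solutions. ∎

**Lemma 2.** *Let $M$ be of order three and have an $n$-step vector. Then $\det M>0$ if $G(M)$ has zero or three edges, and $\det M<0$ otherwise.*

**Proof.** After positive row and column scalings, we may assume that $p=e$ and that the diagonal entries equal one. Put $a_{ij}=1-M_{ij}$. Cramer's rule gives

$$\Delta(\{i,j\})\,u_i^{\{i,j\}}=a_{ij}.$$

Thus $a_{ij}$ and $a_{ji}$ are both negative if $ij$ is an edge, and both positive otherwise. For any labelling $\{i,j,k\}$ of $V$, Cramer's rule also gives

$$(\det M)\,u_i^V=a_{jk}a_{kj}\left(\frac{a_{ij}}{a_{kj}}+\frac{a_{ik}}{a_{jk}}-1\right).$$

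Hence $\det M$ has the sign of the expression in parentheses.

If the graph has zero or three edges, both ratios are positive. Exchanging $i$ and $k$ if necessary, we have $|a_{ij}|\ge|a_{kj}|$, and the expression is positive. Otherwise, let $jk$ be the pair whose adjacency differs from that of the other two pairs. Both ratios are then negative. ∎

**Lemma 3.** *Let $M$ have an $n$-step vector, with $n\ge2$, and let $G=G(M)$. Fix $k\in V$. Let $U$ be the set of its neighbours, and let $W=V\setminus(U+k)$. The matrix $M'=D(M/M_{kk})$ of Lemma 1 satisfies*

$$G(M')=\overline{G[U]}\oplus G[W],\qquad \operatorname{sgn}\det M=(-1)^{|U|}\operatorname{sgn}\det M'.$$

**Proof.** We have $d_t=-1$ exactly for $t\in U$, which gives the second formula. The principal minor of $M'$ on $\{i,j\}$ is $d_id_j\Delta(\{i,j,k\})/M_{kk}$. By Lemma 2, there are three cases:

- If $i,j\in W$, this minor is negative exactly when $ij$ is an edge of $G$.
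- If $i,j\in U$, it is negative exactly when $ij$ is not an edge of $G$.
- If $i\in U$ and $j\in W$, the triple spans one or two edges and $d_id_j=-1$, so the minor is positive. ∎

The last lemma realizes the complement of a graph.

**Lemma 4.** *Let $e$ be an $n$-step vector of $N$. Put $u^L=N_{LL}^{-1}e$ and $\sigma_L=e^Tu^L$. Suppose that $\gamma\sigma_L>1$ for all nonempty $L$. Then $e$ is an $n$-step vector of $N'=\gamma ee^T-N$, and*

$$(N'_{LL})^{-1}e=\frac{u^L}{\gamma\sigma_L-1},\qquad G(N')=\overline{G(N)}.$$

**Proof.** We have $N'_{LL}u^L=(\gamma\sigma_L-1)e$. Moreover $N'_{LL}=-N_{LL}(I-\gamma u^Le^T)$, so that

$$\det N'_{LL}=(-1)^{|L|-1}(\gamma\sigma_L-1)\det N_{LL}.$$

Thus $N'$ is nondegenerate, and every principal minor of order two changes sign. ∎

**Proof of Theorem 1.** Suppose that $G=G(M)$ has an induced path with edges $ab$, $bc$, $cd$. Passing to a principal submatrix, assume that $V=\{a,b,c,d\}$. We apply Lemma 3 twice.

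For $k=a$ we have $U=\{b\}$, and $G(M')$ has the single edge $cd$. Lemma 2 gives $\det M'<0$, so $\det M>0$. For $k=b$ we have $U=\{a,c\}$, and $G(M')$ has the single edge $ac$. Again $\det M'<0$, and now $\det M<0$. This contradiction shows that $G$ is a cograph.

Next, for every cograph and every vertex $k$, with $U$ and $W$ as in Lemma 3,

$$\nu(V)=\nu(U)+\nu(W)+[U\ne\emptyset], \tag{7}$$

where the bracket is $1$ or $0$ according as its condition holds or fails. This is clear for a single vertex. Otherwise $G$ is $G_1\oplus G_2$ or $G_1\vee G_2$, with $k$ in $G_1$. In the first case, the vertices of $G_2$ are added to $W$, and both sides of (7) exceed their values for $G_1$ by $\nu(G_2)$. In the second case, they are added to $U$, and both sides exceed their values for $G_1$ by $\nu(G_2)+1$. So (7) follows by induction.

It suffices to prove (6) for $L=V$, and we use induction on $n$. The case $n=1$ is clear. By Lemmas 1 and 3 and the induction hypothesis, the sign of $\det M$ is $-1$ raised to the power

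$$|U|+\nu\bigl(\overline{G[U]}\bigr)+\nu(W).$$

By (5) and (7), this exponent has the parity of $\nu(V)$. This proves (6).

Let $M$ be symmetric. By interlacing, adding an index to $L$ raises the number of negative eigenvalues of $M_{LL}$ by one if the determinant changes sign, and leaves it unchanged otherwise. By (6), $\nu(L)$ changes in the same way.

For the converse, a single vertex is realized by the matrix $(1)$. Disjoint unions are realized by block diagonal matrices, and complements by Lemma 4 with $\gamma$ large. These operations preserve symmetry. ∎

**Corollary 1.** *A matrix with an $n$-step vector is a P-matrix if and only if its principal minors of order two are positive.*

**Remarks.** (i) By Corollary 1 and the proof of Lemma 2, every non-P matrix with an $n$-step vector contains a positive $2\times2$ principal submatrix with negative determinant. In this sense the example (3) is the only obstruction. By contrast, recognizing P-matrices in general is coNP-complete [6].

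(ii) Theorem 1 fails for weak $n$-step vectors. Let $M_{ij}=1$ for $i\le j$, and choose the remaining entries generically. Then $M$ is nondegenerate and each $M_{LL}^{-1}e$ is a unit vector, while $G(M)$ can be any graph.

## 3. THE NUMBER OF SOLUTIONS.

Call a vertex set $L$ of a cograph *saturated* if

$$\nu(L+t)=\nu(L)+1\qquad\text{for every }t\notin L. \tag{8}$$

The set $V$ is saturated and the empty set is not. By (4), the saturated sets of $G_1\oplus G_2$ are the unions of one saturated set from each part. Those of $G_1\vee G_2$ are these unions, together with the saturated sets of $G_1$ and those of $G_2$. Their number $s(G)$ is therefore $1$ for a single vertex, and

$$s(G_1\oplus G_2)=s(G_1)s(G_2),\qquad s(G_1\vee G_2)=s(G_1)s(G_2)+s(G_1)+s(G_2). \tag{9}$$

**Theorem 2.** *Let $p$ be an $n$-step vector of $M$, and let $G=G(M)$. For every $q$, the LCP (1) has at most $s(G)$ solutions. For $q=-p$, it has exactly $s(G)$. Given $p$, all solutions of (1) can be computed in $O(n^3s(G))$ arithmetic operations.*

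Consider the parametric problem

$$y=q+\theta p+Mx\ge0,\qquad x\ge0,\qquad y^Tx=0 .$$

For an index set $L$, let $x^L(\theta)$ vanish outside $L$ and have basic part

$$-M_{LL}^{-1}q_L-\theta u^L .$$

The corresponding vector $y$ vanishes on $L$. Say that $L$ is *feasible at $\theta$* if both vectors are nonnegative. These values of $\theta$ form a closed interval, possibly empty.

For $t\notin L$, the derivative of $y_t$ with respect to $\theta$ is $\bar p_t=p_t-M_{tL}u^L$. Lemma 1 and Theorem 1 give

$$\operatorname{sgn}\bar p_t=(-1)^{\nu(L+t)-\nu(L)}. \tag{10}$$

So $L$ is saturated exactly when all the $\bar p_t$ are negative. In that case it is feasible at all sufficiently negative $\theta$.

The parametric method of [15] lowers $\theta$ and adds indices. The procedure below raises $\theta$ and removes them. It is run once for each saturated set.

**Step 0.** (Initialization) Let $L$ be the given saturated set.

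**Step 1.** (Ratio Test) Find the right endpoint $\bar\theta\le+\infty$ of the interval on which $L$ is feasible. If $\bar\theta\ge0$, output $x^L(0)$ and stop.

**Step 2.** (Removal of Indices) Let $L'$ be the support of $x^L(\bar\theta)$. If $L'=L$, stop without output. Otherwise replace $L$ by $L'$ and go to Step 1.

**Proof of Theorem 2.** Whenever Step 1 is entered, $L$ is feasible at some negative $\theta$. Hence every output solves (1). A run removes at most $n$ indices, each by a principal pivot costing $O(n^2)$ operations, and its first tableau costs $O(n^3)$. The saturated sets can be listed from the cotree within the stated bound. Since a run has at most one output, it remains to show that every solution is the output of some run.

Let $(x,y)$ solve (1). Put $\theta_0=0$ and $L_0=\{i:y_i=0\}$, so that $x=x^{L_0}(0)$. Suppose that $L_j$ is feasible at $\theta_j$, and that $L_j$ is exactly the zero set of the corresponding $y$. If $L_j$ is not saturated, lower $\theta$. The basic components of $x^{L_j}(\theta)$ increase strictly. By (10), some positive component of $y$ decreases, and a first one reaches zero at some $\theta_{j+1}<\theta_j$. Let $L_{j+1}$ be the zero set of $y$ there. Then $L_{j+1}\supsetneq L_j$, and

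$$x^{L_{j+1}}(\theta_{j+1})=x^{L_j}(\theta_{j+1})\quad\text{has support exactly }L_j. \tag{11}$$

This construction ends with a saturated set.

Start a run from that set, and suppose that it has reached $L_{j+1}$. This set is feasible at $\theta_{j+1}$. By (11) and $u^{L_{j+1}}>0$, the components indexed by $L_{j+1}\setminus L_j$ are negative for every larger $\theta$. So Step 1 finds $\bar\theta=\theta_{j+1}<0$, and Step 2 passes to $L_j$. The run therefore reaches $L_0$ and outputs $x$.

Finally, let $q=-p$. A solution with support $L$ must have $x_L=u^L$ and $y_t=-\bar p_t$ for $t\notin L$. By (10), this is a solution exactly when $L$ is saturated. ∎

**Remarks.** (i) The vector $q$ may be degenerate.

(ii) Suppose that $M$ has an $n$-step vector and only one negative principal minor of order two. Then (1) has at most three solutions, whatever the value of $n$, and all of them are found in $O(n^3)$ operations once $p$ is known. If $G(M)$ is complete $k$-partite, the maximum number of solutions is $2^k-1$.

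## 4. THE COMPUTATION OF AN n-STEP VECTOR.

From now on the data are rational and $n\ge2$. Call an internal node of a cotree a *bottom node* if all its children are leaves. Let $\beta=\beta(G)\ge1$ be the number of bottom nodes.

**Theorem 3.** *Suppose that $G(M)$ is a cograph with $\beta$ bottom nodes. In time polynomial in $(n+1)^\beta$ and the size of $M$, one can either show that $M$ has no $n$-step vector, or find one together with at most $n(n+1)^\beta$ strict linear inequalities which describe the set of all of them.*

The idea is to divide the $2^n$ index sets into families on which the problem reduces to the P-matrix case. That case is summarized in the next lemma, which is known [12, 14, 15, 16]. We include a proof of the form that we need. Recall that a Z-matrix has nonpositive off-diagonal entries. A Z-matrix $Z$ with $Zd>0$ for some $d>0$ is Minkowski, so it has a positive determinant and a nonnegative inverse.

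**Lemma 5.** *A square matrix $N$ is a P-matrix with an $n$-step vector if and only if there are Z-matrices $X$ and $Y$ with*

$$N^TX=Y,\qquad Xe>0,\qquad Ye>0. \tag{12}$$

*In that case $X^{-T}e$ is an $n$-step vector. Moreover, for every $n$-step vector $r$ of $N$, the set*

$$Q(r)=\{(x,y)\ge0: Nx+y=r\}$$

*is a polytope. Its vertices are exactly the complementary basic solutions, and they are all nondegenerate.*

**Proof.** Assume (12). The complementary basis for a set $T$ consists of the columns of $N$ indexed by $T$ and the unit columns outside $T$. Multiplication by $X^T$ turns it into $Z^T$, where each row of $Z$ is the corresponding row of $X$ or of $Y$. Both $Z$ and $X$ are Minkowski. Hence $\det N_{TT}=\det Z/\det X>0$. The basic solution for $r=X^{-T}e>0$ is $Z^{-T}e>0$.

Now let $N$ be a P-matrix with an $n$-step vector $r$. By Lemma 1, every complementary basic solution is a nondegenerate vertex of $Q(r)$. The edge obtained by raising the nonbasic variable with index $t$ contains the complementary vertex in which the status of $t$ is reversed. So all edges at these vertices lead to others of the same kind. The graph of $Q(r)$ is connected. Hence there are no other vertices and no unbounded edges, and $Q(r)$ is a polytope.

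It follows that no point of $Q(r)$ has $x_j=y_j=0$. By Farkas' lemma there is a vector $\xi^j$ with $r^T\xi^j>0$ such that $\xi^j$ and $N^T\xi^j$ are nonpositive outside position $j$. Let $X$ have these columns, and put $Y=N^TX$. Both are Z-matrices, and $X^Tr>0$ shows that $X$ is Minkowski. Since $Q(r)$ is bounded, Gordan's theorem gives $w>0$ with $N^Tw>0$. Scaling the columns of $X$ and $Y$ by the positive vector $X^{-1}w$ gives (12). ∎

For disjoint sets $S$ and $F$, call $[S;F]=\{S\cup T:T\subseteq F\}$ an *interval*. Call it *additive* if, for some $F^-\subseteq F$,

$$\nu(S\cup T)=\nu(S)+|T\cap F^-|\qquad\text{for all }T\subseteq F.$$

**Lemma 6.** *The vertex subsets of a cograph can be partitioned into at most $(n+1)^\beta$ additive intervals, one of which is $\{\emptyset\}$. The partition can be constructed in time polynomial in this bound.*

**Proof.** We use induction on the cotree. Let the root have leaf children $t_1,\dots,t_a$, and $b$ other children with leaf sets $V_1,\dots,V_b$. Put $\kappa=1$ if the root is a join node, and $\kappa=0$ otherwise. If a nonempty set $L$ meets $c$ children of the root, then (4) gives

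$$\nu(L)=\kappa(c-1)+\sum_i\nu(L\cap V_i). \tag{13}$$

Choose one interval from the partition for each $V_i$, and form their product. Unless all the choices are $\{\emptyset\}$, the collection of sets $V_i$ that are met is nonempty and is constant on the product. In that case, add $t_1,\dots,t_a$ to $F$. The resulting interval is additive by (13).

The sets which remain are the subsets of $\{t_1,\dots,t_a\}$. Partition them into $\{\emptyset\}$ and the intervals

$$[\{t_j\};\{t_{j+1},\dots,t_a\}],\qquad j=1,\dots,a,$$

which are additive as well.

If $b=0$, there are $n+1$ intervals and $\beta=1$. Otherwise $\beta$ is the sum of the numbers $\beta_i$ for the subtrees, and the number of intervals is at most

$$\prod_i(|V_i|+1)^{\beta_i}+a\le(n-a+1)^\beta+a\le(n+1)^\beta. \qquad ∎$$

On an additive interval, one inequality per index is enough.

**Lemma 7.** *Let $[S;F]$ be an additive interval of $G(M)$ with $S\ne\emptyset$. In polynomial time, one can either show that $M$ has no $n$-step vector, or do both of the following:*

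*(a) verify that $M_{LL}$ is nonsingular for all $L\in[S;F]$;*

*(b) find sets $L_j\in[S;F]$ with $j\in L_j$, one for each $j\in S\cup F$, such that for every real vector $p$,*

$$u^L>0\ \text{ for all }L\in[S;F]\iff u_j^{L_j}>0\ \text{ for all }j\in S\cup F. \tag{14}$$

**Proof.** If $M_{SS}$ is singular, there is no $n$-step vector. Assume that it is nonsingular and that $F\neq\emptyset$, the case $F=\emptyset$ being trivial. Let $D$ be diagonal, with entries $-1$ on $F^-$ and $+1$ on $F\setminus F^-$. Put

$$N=D(M/M_{SS})_{FF},\qquad r(p)=D(p_F-M_{FS}M_{SS}^{-1}p_S).$$

If $M$ has an $n$-step vector, then Lemma 1, Theorem 1 and additivity show that $N$ is a P-matrix with an $n$-step vector. We therefore solve (12) by linear programming, and stop if it is infeasible. Otherwise (a) holds, and we have an $n$-step vector $r^0$ of $N$.

For $T\subseteq F$, let $x^T(r)$ be $N_{TT}^{-1}r_T$, extended by zeros to $F$. Block elimination gives

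$$(u^{S\cup T})_T=\bigl(x^T(r(p))\bigr)_T,\qquad (u^{S\cup T})_S=M_{SS}^{-1}p_S-M_{SS}^{-1}M_{SF}\,x^T(r(p)). \tag{15}$$

For $j\in F$, minimize $x_j$ over the face $y_j=0$ of $Q(r^0)$. For $j\in S$, minimize $-(M_{SS}^{-1}M_{SF}x)_j$ over $Q(r^0)$. In each case, let $T_j$ index an optimal vertex, and put $L_j=S\cup T_j$. The vertex is nondegenerate, so its reduced costs are nonnegative. They do not depend on the right-hand side. Hence $T_j$ remains optimal when $r^0$ is replaced by any other $n$-step vector of $N$.

Suppose now that $p$ satisfies the right side of (14). We claim that $r(p)$ is an $n$-step vector of $N$. If not, move from $r^0$ towards $r(p)$, and let $r'$ be the first point at which $x_j^T(r')=0$ for some $T$ and some $j\in T$. All earlier points $r$ are $n$-step vectors of $N$, and so they satisfy $x_j^T(r)\ge x_j^{T_j}(r)$. By continuity, $x_j^{T_j}(r')\le0$. But the linear function $x_j^{T_j}$ is positive at both $r^0$ and $r(p)$, a contradiction.

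The claim gives the positivity of the first part of (15). For $j\in S$, the optimality of $T_j$ gives $u_j^{S\cup T}\ge u_j^{L_j}>0$. The other implication in (14) is trivial. ∎

**Proof of Theorem 3.** Apply Lemma 7 to each interval of Lemma 6 other than $\{\emptyset\}$. If none of these applications rejects $M$, then $M$ is nondegenerate. Its $n$-step vectors are then described by $p>0$ and the inequalities on the right of (14). There are at most $n(n+1)^\beta$ of these in all. They are homogeneous, so we may replace "$>0$" by "$\ge1$" and solve one more linear program. ∎

We next bound $\beta$ in terms of induced subgraphs. Let $mK_2$ denote the matching with $m$ edges on $2m$ vertices.

**Lemma 8.** *Let $m\ge2$. A cograph containing neither $mK_2$ nor its complement as an induced subgraph has $\beta\le(m-1)^2$.*

**Proof.** Choose one leaf below each bottom node. These leaves induce a cograph on $\beta$ vertices. The order of a cograph is at most the product of its independence number and its clique number, by induction on unions and joins. So if $\beta>(m-1)^2$, then $m$ of the chosen leaves form an independent set or a clique. Passing to the complement if necessary, assume that they are independent.

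Let $b_1,\dots,b_m$ be their bottom nodes. The lowest common ancestor of any two is a union node. Let $w_i$ be $b_i$ if this is a join node, and the parent of $b_i$ otherwise. Then $w_i$ is a join node. It is not an ancestor of $b_j$ for $j\ne i$, since it would then be the lowest common ancestor of $b_i$ and $b_j$. Thus the subtrees at $w_1,\dots,w_m$ are disjoint, and no edge runs between two of them. Each contains an edge, and these edges form an induced $mK_2$. ∎

**Remark.** Graphs without edges have $\beta=1$, so Theorem 3 includes the known polynomial test for P-matrices. Complete graphs and threshold graphs also have $\beta=1$.

## 5. ON THE LIMITS OF RECOGNITION.

We consider two decision problems. The *existence problem* asks whether $M$ has an $n$-step vector. The *verification problem* asks whether a given $p$ is one. A class of graphs is *hereditary* if it is closed under isomorphism and under taking induced subgraphs.

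**Theorem 4.** *Let $\mathcal C$ be a hereditary class, and restrict the input to matrices with $G(M)\in\mathcal C$.*

*(i) If $\mathcal C$ omits $mK_2$ and its complement for some $m$, then both problems are solvable in polynomial time, and an $n$-step vector can be found in polynomial time whenever one exists.*

*(ii) Otherwise, both problems are coNP-complete, even for symmetric nondegenerate matrices.*

*(iii) If $\mathcal C$ contains all matchings, then (ii) also holds for weak $n$-step vectors.*

*Moreover, unless the Exponential Time Hypothesis fails, neither problem can be solved on all matrices whose graph is a cograph in time $g(\beta)\cdot(\text{input size})^{o(\beta)}$, for any computable function $g$.*

We encode a discrete problem in the stationary values of a quadratic form, in the spirit of the hardness proofs for copositivity [13]. Let $H$ be a graph on $n$ vertices, partitioned into $k\ge2$ independent classes, each of size at least two. Let $h$ be an integer with $0\le h\le\binom k2$. Call a vertex set *good* if it contains exactly one vertex from each class and spans at most $h$ edges. We use two known facts.

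- Deciding whether a good set exists is NP-hard when all classes have size two. This follows from the maximum cut problem [10]. Replace each vertex $v$ by the class $\{(v,0),(v,1)\}$, and join $(v,a)$ to $(w,a)$ for each edge $vw$ and $a=0,1$. The edges spanned are then the uncut edges.
- For $h=0$ and classes of arbitrary size, this is the multicoloured independent set problem. Under the Exponential Time Hypothesis it has no $g(k)n^{o(k)}$ algorithm [2, 9].

Let $B$ be block diagonal, with one block $2ee^T-I$ for each class. Let $E$ be the adjacency matrix of $H$. Define

$$\delta=\frac1{8n^3},\qquad N=B+\delta E,\qquad \tau=k-(2h+1)\delta .$$

Then $N$ is symmetric, and $G(N)$ is the disjoint union of complete graphs on the $k$ classes. Since $2h+2\le k^2$, we have $(2h+2)\delta<1/3$ and $\tau>1$.

**Lemma 9.** *The vector $e$ is an $n$-step vector of $N$. For nonempty $L$, the number $\sigma_L=e^TN_{LL}^{-1}e$ exceeds $1/3$, and*

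$$\sigma_L\ge\tau+\delta/2\ \text{ if $L$ is good},\qquad \sigma_L\le\tau-\delta/2\ \text{ otherwise.}$$

**Proof.** We suppress the subscript $LL$ and use the maximum norm. A block of order $a$ has inverse $\frac{2}{2a-1}ee^T-I$, so $\|B^{-1}\|\le2$. On such a block, $v=B^{-1}e$ has components $1/(2a-1)$. Their sum is $1$ if $a=1$, and lies in $(1/2,2/3]$ if $a\ge2$.

Since $\|\delta B^{-1}E\|\le2\delta n<1/2$, the matrix $N$ is nonsingular, and $u=N^{-1}e$ satisfies

$$\|u\|\le2,\qquad \|u-v\|=\|\delta B^{-1}Eu\|\le4\delta n .$$

We have $n\ge4$ and $v\ge e/(2n)$. It follows that $u\ge\frac34v>0$ and $\sigma_L>3/8$.

Next, $\sigma_L=v^TBu=e^Tv-\delta v^TEu$. Therefore

$$\bigl|\sigma_L-(e^Tv-\delta v^TEv)\bigr|\le\delta\cdot n\cdot n\cdot4\delta n=\delta/2 .$$

If $L$ has one vertex in each class and spans $c$ edges, then $v=e$ and $e^Tv-\delta v^TEv=k-2c\delta$. This gives the asserted bound both for $c\le h$ and for $c\ge h+1$. For any other $L$, we have $e^Tv\le k-1/3$ and $v^TEv\ge0$. Thus $\sigma_L\le k-1/3+\delta/2\le\tau-\delta/2$. ∎

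**Proof of Theorem 4.** For (i), reject $M$ if $G(M)$ is not a cograph, as Theorem 1 permits. Otherwise apply Lemma 8 and Theorem 3.

Both problems are in coNP, in the strict and in the weak form. Verification is refuted by a nonpositive component of $p$ or by one index set. Existence is refuted by a singular principal submatrix or by an inconsistent subsystem of the defining inequalities. By Helly's theorem, $n+1$ inequalities suffice for the latter.

If the hypothesis of (i) fails, then by heredity $\mathcal C$ contains all matchings or all their complements. We treat these cases in turn. In each, we border a matrix by a new index $z$, and we write $u^L=N_{LL}^{-1}e$ and $\sigma_\emptyset=0$.

*Matchings.* Let

$$M=\begin{pmatrix}N&-e\\-e^T&\tau\end{pmatrix}.$$

For $L\not\ni z$, we have $\Delta(L+z)/\Delta(L)=\tau-\sigma_L\ne0$. So $M$ is symmetric and nondegenerate. Since $\tau>1$, the vertex $z$ is isolated in $G(M)$. If all classes have size two, then $G(M)$ is an induced subgraph of a matching and belongs to $\mathcal C$.

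Suppose that there is no good set. The system on $L+z$ with right-hand side $e$ has the solution

$$x_z=\frac{1+\sigma_L}{\tau-\sigma_L}>0,\qquad x_L=(1+x_z)u^L>0 .$$

Together with Lemma 9, this shows that $e$ is an $n$-step vector of $M$.

Suppose instead that $L$ is good. The positive vector $(u^L,1)$ on $L+z$ is mapped by the corresponding principal submatrix to $(0,\tau-\sigma_L)\le0$. We show that this excludes every weak $n$-step vector $p$ (compare [3]). Choose a minimal nonempty set $T$ for which some $x>0$ satisfies $M_{TT}x\le0$. The vector $w=M_{TT}^{-1}p_T$ is nonnegative and nonzero. Let $\lambda>0$ be the largest number with $x-\lambda w\ge0$. Then $M_{TT}(x-\lambda w)<0$. So $x-\lambda w$ is nonzero, and its support contradicts the minimality of $T$.

This proves (iii), and (ii) in the present case. For classes of arbitrary size, $G(M)$ is a cograph with $\beta=k$, and the same reduction proves the last assertion of the theorem.

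*Complements of matchings.* Let all classes have size two. The function $f(\sigma)=\sigma/(3\sigma-1)$ is positive and strictly decreasing for $\sigma>1/3$. Put $N'=3ee^T-N$. By Lemmas 4 and 9, $e$ is an $n$-step vector of $N'$, the graph $G(N')$ is the complement of a matching, and $e^T(N'_{LL})^{-1}e=f(\sigma_L)$. Now let

$$M=\begin{pmatrix}N'&e\\e^T&f(\tau)\end{pmatrix}.$$

For nonempty $L\not\ni z$,

$$\Delta(L+z)/\Delta(L)=f(\tau)-f(\sigma_L)\ne0. \tag{16}$$

So $M$ is symmetric and nondegenerate. For a singleton $L$ we have $\sigma_L=1<\tau$, and (16) is negative. Thus $z$ is adjacent to every other vertex, and $G(M)\in\mathcal C$.

If $L$ is good, then (16) is positive, whereas $\nu(L+z)=\nu(L)+1$. By Theorem 1, $M$ has no $n$-step vector.

If there is no good set, put $\pi=f(\tau-\delta/4)$ and $p=(e,\pi)$. Then $f(\tau)<\pi<f(\sigma_L)$ for all nonempty $L\not\ni z$. The system on $L+z$ has the solution

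$$x_z=\frac{f(\sigma_L)-\pi}{f(\sigma_L)-f(\tau)}\in(0,1),\qquad x_L=(1-x_z)(N'_{LL})^{-1}e>0 .$$

The system on $\{z\}$ has the solution $\pi/f(\tau)>0$. Hence $p$ is an $n$-step vector, and the proof is complete. ∎

**Remarks.** (i) For P-matrices, the pair $(X,Y)$ in (12) is a short certificate that an $n$-step vector exists. By Theorem 4, there is no polynomially checkable certificate of this kind for all nondegenerate matrices unless NP = coNP. The same holds for the weak condition of [15].

(ii) We have not used the concave regression example of [15], because Theorem 2 of that report does not hold as stated. Take $n=6$, with unit weights and unit spacing. The matrix is then the positive definite Toeplitz matrix with band $(1,-4,6,-4,1)$. For $p=e$ and $L=\{1,2,3,4\}$, we have $u^L=(5/3,3,3,5/3)^T$ and $p_6-M_{6L}u^L=-2/3$. Hence the last component of $u^{L+6}$ is negative, and $e$ is not even a weak $n$-step vector. The other theorems of the report do not depend on this example.

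By Theorem 1, the graph $G(M)$ is constant on each connected component of the open set of matrices having an $n$-step vector. We do not know whether each cograph corresponds to a single component.
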